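# Smoothed Analysis of the Surrogate Dual in Binary Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several algorithms for the surrogate dual search over objective levels $\alpha$ and solve a convex problem $D(\alpha)$ at each level. We ask how many different values $D(\alpha)$ takes. This number governs the size of the smallest bundle of points that serves all levels. Suppose that a binary program has $n$ variables and $m$ arbitrary dualized constraints, and that its costs are independent with unimodal densities on $[-1,1]$ bounded by $\phi$. We prove that the expected number of values is at most $2^{O(m^3)}n^5\phi$. In the same model, when the ground set is a cube, a multiple choice set or the set of paths of an acyclic graph, we solve the surrogate dual exactly in expected time $2^{O(m^3)}\phi^2$ times a fixed polynomial in the input size. An example with $2^{\Omega(m)}$ values shows that the first bound must depend at least exponentially on $m$.

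## 1 Introduction

Let a binary program be given in the form

$$\min\{cx \mid Ax\ge b,\ x\in X\},$$

where $\emptyset\ne X\subseteq\{0,1\}^n$ and $A$ has $m$ rows. Write $e$ for the all-ones vector, $S^m:=\{u\ge0\mid eu=1\}$, and $v(\cdot)$ for the value of a problem. The surrogate relaxation and the surrogate dual are

$$v(SR(u)):=\min\{cx\mid u(Ax-b)\ge0,\ x\in X\},\qquad v(SD):=\max_{u\in S^m}v(SR(u)).$$

Put $X(\alpha):=\{x\in X\mid cx\le\alpha\}$ and

$$v(D(\alpha)):=\min_{u\in S^m}\ \max_{x\in X(\alpha)}u(Ax-b).$$

Then $v(SD)$ is the least $\alpha$ with $v(D(\alpha))\ge0$. The methods of Sarin et al. [17] and Kim and Kim [13] use this fact to search over $\alpha$. Boland, Eberhard and Tsoukalas [5] observed that points found at one level are useful at others. Their trust region method keeps a single bundle of points, filters it by cost at each level, and locates $v(SD)$ to within a tolerance.

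This suggests two questions. How large must a bundle be if it is to give the right value of $D(\alpha)$ at every level? And at what price can the tolerance be removed? The function $\alpha\mapsto v(D(\alpha))$ is a nondecreasing step function, and its number of steps answers the first question to within a factor $m$.

In the worst case there are $2^n$ steps, already for $m=1$. The surrogate dual is NP-hard, although it can be solved in pseudo-polynomial time under suitable conditions [6, 9]. In experiments it is solved in reasonable time [5, 10]. We therefore study both questions with a perturbed objective.

**Model (M).** *The data $X$, $A$ and $b$ are arbitrary and fixed. The costs $c_1,\dots,c_n$ are independent, and each has a unimodal density on $[-1,1]$ bounded by $\phi$.*

For $m=1$ the steps are the Pareto optima of a bicriteria problem. Beier and Vöcking [2] gave a polynomial bound on their expected number for the knapsack problem, and the bound $O(n^2\phi)$ holds for every $X$ [1]. With more criteria, bounds were obtained in [16, 15, 7]. For unimodal densities the best of these is $O(n^{2m}\phi^m)$ for fixed $m$, and it requires $m$ of the $m+1$ criteria to be random.

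These results do not cover (M) when $m\ge2$. If the rows of $A$ are $a$ and $-a$, then all of $X$ can be Pareto optimal, and deciding feasibility of the program is NP-hard whatever $c$ is. Nor does the passage from pseudo-polynomial to smoothed polynomial time in [3] apply. It concerns one linear objective, whereas $v(SD)$ minimizes the largest cost among several points, all priced by the same random vector.

We prove the following.

- Under (M), the expected number of steps is at most $2^{O(m^3)}n^5\phi$ (Theorem 1). Only one row is random, and the exponents of $n$ and $\phi$ do not depend on $m$.
- Under (M), for rational $A,b$ and the sets $X$ listed in Section 2, the value $v(SD)$ and an optimal multiplier can be found exactly in expected time $2^{O(m^3)}\phi^2$ times a fixed polynomial (Theorem 2). This covers the multiple choice structure used in [5].
- With $\phi=2$ there can be $2^{\Omega(m)}$ steps (Theorem 3).

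Thus a polynomial bound on the steps holds for $m=O(\log^{1/3}n)$ and fails when $m/\log n\to\infty$. For $m=1$ the bound of [1] is sharper than ours.

If the points of $X$ entered in a uniformly random order, backwards analysis [18] would give $O(m\log|X|)$ steps. The order induced by $c$ is far from uniform, and we use three other ideas. First, we encode optimal bases as a system of set pairs of the kind studied by Tuza [19]. Second, we move $c$ along lines that leave the costs of a basis unchanged, extending the one-coordinate arguments of [1, 3]. Third, we reveal $c$ gradually through Laplace noise, as in differential privacy [11], and eliminate one basis point at a time. The elimination borrows a halving argument from Yannakakis [21] and random sampling from Clarkson and Shor [8].

Section 2 describes the algorithm. Section 3 proves the main estimate, and Section 4 applies it. Section 5 gives the lower bound.

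## 2 Searching the Value Space by Rounding

For $Y\subseteq X$ let

$$\omega(Y):=\min_{u\in S^m}\ \max_{x\in Y}u(Ax-b),\qquad \omega(\emptyset):=-\infty .$$

The function $\omega$ is monotone, and $v(D(\alpha))=\omega(X(\alpha))$. The *number of steps* is the number of distinct finite values of $v(D(\cdot))$. A bundle $Y\subseteq X$ is *complete* if $\omega(Y\cap X(\alpha))=v(D(\alpha))$ for every $\alpha$.

The value $\omega(Y)$ is fixed by the presence of a few points and the absence of others. The next definition records the structure we need.

**Definition 1** *A* pair *$(T,N)$ consists of two disjoint subsets of $\{0,1\}^n$. A family of pairs is a* $k$-system *if every member has $|T|\le k$ and every two members $(T,N)$, $(T',N')$ have a* witness, *that is, a point of $(T\cap N')\cup(T'\cap N)$.*

**Lemma 1** *To each $Y\subseteq X$ one can assign a pair $(T_Y,N_Y)$ of subsets of $X$, independently of $c$, with the following properties.*

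1. *$T_Y\subseteq Y\subseteq X\setminus N_Y$.*
2. *If $T_Y\subseteq Y'\subseteq X\setminus N_Y$, then $Y'$ has the same pair as $Y$, and $\omega(Y')=\omega(Y)$.*
3. *The distinct pairs form an $m$-system.*

**Proof.** See the Appendix. ■

For the algorithm we assume that $A$ and $b$ are rational and that $X$ is one of the following:

- the cube $\{0,1\}^n$;
- a multiple choice set, in which exactly one variable is chosen from each class of a partition;
- the set of arc incidence vectors of the source–sink paths in an acyclic digraph.

Let $L\ge n$ be the encoding length of $A$, $b$ and this description of $X$. Reading a binary digit of a cost, and adding or comparing costs, take unit time.

We use adaptive rounding in the manner of [3]. For a power of two $R\le2^n$ put $\tilde c:=\lfloor Rc\rfloor$ and $\tilde X(\beta):=\{x\in X\mid\tilde cx\le\beta\}$. Then

$$\tilde cx\le Rcx\le\tilde cx+n\qquad\text{for all }x\in X. \tag{1}$$

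Dynamic programming maximizes a linear function over $\tilde X(\beta)$ in time linear in $R$ and polynomial in the other data. The same holds when one point is added. It also holds when one point is removed, since we can force each coordinate in turn to differ from that point.

For any such set $Y$, the ellipsoid method [12] therefore finds $\omega(Y)$ and a minimizer $u$ in time $R\cdot\mathrm{poly}(L)$. The maximizers it generates form a bundle $Y_0\subseteq Y$ of size $\mathrm{poly}(L)$. We have $\omega(Y_0)=\omega(Y)$, because the same run is valid for $Y_0$. When $Y$ is empty, any $u$ counts as a minimizer.

**Algorithm SDAR**

**Step 0.** If $\omega(X)<0$, stop: $v(SD)=+\infty$. Otherwise set $R:=2$.

**Step 1.** Find by bisection the least integer $\beta$ with $\omega(\tilde X(\beta))\ge0$. Let $Y_0$ be the bundle generated for this $\beta$.

**Step 2.** For each $x\in Y_0$ test whether

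$$\omega\big(\tilde X(\tilde cx-n)\cup\{x\}\big)\ge0\quad\text{and}\quad\omega\big(\tilde X(\tilde cx+n)\setminus\{x\}\big)<0.$$

If both hold, stop and return $x$ together with the minimizer $u$ of the second test.

**Step 3.** If $R<2^n$, double $R$ and go to Step 1. Otherwise list $X$, sort it by cost, and find by bisection a cheapest $x$ with $\omega(X(cx))\ge0$. Return $x$ and a minimizer $u$ for the set $\{y\in X\mid cy<cx\}$.

**Definition 2** *Suppose $v:=v(SD)$ is finite. The dual is* $\varepsilon$-isolated *if some $x^*\in X$ with $cx^*=v$ satisfies*

$$\omega\big(X(v-\varepsilon)\cup\{x^*\}\big)\ge0\quad\text{and}\quad\omega\big(X(v+\varepsilon)\setminus\{x^*\}\big)<0. \tag{2}$$

**Proposition 1** *Any output $(x,u)$ of SDAR satisfies $cx=v(SR(u))=v(SD)$. If the dual is $(2n/R)$-isolated, then the round with parameter $R$, if reached, stops in Step 2.*

**Proof.** Suppose $x$ passes both tests. By (1), the first set lies in $X(cx)$, so $v(SD)\le cx$. The second set contains every $y$ with $cy<cx$. All such $y$ are infeasible for $SR(u)$, so $v(SR(u))\ge cx$. The same reasoning covers Step 3.

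Now suppose (2) holds with $\varepsilon=2n/R$. Since $X(v)\subseteq\tilde X(\lfloor Rv\rfloor)$, we have $\beta\le Rv$, and so $Y_0\subseteq X(v+\varepsilon)$. As $\omega(Y_0)\ge0$, the second part of (2) forces $x^*\in Y_0$. Finally, (1) gives

$$X(v-\varepsilon)\subseteq\tilde X(\tilde cx^*-n),\qquad\tilde X(\tilde cx^*+n)\subseteq X(v+\varepsilon).$$

Hence $x^*$ passes both tests. ■

## 3 On the Separation of Set Pairs

In this section we show that a random hyperplane separating a pair of a $k$-system is unlikely to pass close to points chosen in advance for that pair. Until Corollary 1, $z$ is a random vector in $\mathbb R^n$, $n\ge2$, with density $f$. We call $f$ *$\lambda$-smooth* if

$$f(z')\le\exp(\lambda\|z'-z\|_1)f(z)\qquad\text{for all }z,z'.$$

Fix $r\in\{1,2\}$ and $\varepsilon_1,\dots,\varepsilon_r>0$, and put $\pi(\lambda):=\prod_{i=1}^r(\lambda\varepsilon_i)$. In a *marked* system, each pair carries its own linearly independent vectors $p_1,\dots,p_r\in\{0,1\}^n$, called its marks. The pair is *tight* at $z$ if

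$$zx\le0\ \ (x\in T),\qquad zy>0\ \ (y\in N),\qquad |zp_i|\le\varepsilon_i\ \ (i\le r).$$

Let $\mu(\mathcal F,f)$ be the expected number of tight pairs in a marked system $\mathcal F$.

**Lemma 2**

1. *Let $f$ be $\lambda$-smooth and $w\ne0$. Conditional on the line $\{z_0+tw\}$ containing $z$, the density of $t$ is at most $\lambda\|w\|_1/2$.*
2. *If $f$ is $\lambda$-smooth, a given marked pair is tight with probability at most $\pi(\lambda)$.*
3. *A product of $n$ unimodal densities bounded by $\phi$ is at most $3$ times a $(2n\phi)$-smooth density.*

**Proof.** See the Appendix. ■

Part 2 cannot simply be summed, as there may be exponentially many pairs. We first simplify the sets $N$, at the price of a larger $\lambda$. This needs three terms.

- A *reduction* of $\mathcal F$ is a marked system obtained by discarding pairs and shrinking the sets $N$.
- A *$d$-cube* is the set of all binary vectors that are constant on each block of a given partition of the coordinates into at most $d$ blocks.
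- Given a $d$-cube $\mathcal C$ and a set $W$ of integer vectors, a point $y\in N\cap\mathcal C$ of a marked pair is *detected* if some $w\in W$ is orthogonal to $T$ and to the marks but has $wy\ne0$.

**Lemma 3** *Let $\mathcal F$ be a marked system, $f$ a $\lambda$-smooth density and $\mathcal C$ a $d$-cube. Let $W$ be a finite nonempty set of nonzero integer vectors, and put $\sigma:=\sum_{w\in W}\|w\|_1$. Then there are reductions $\mathcal F_1,\mathcal F_2$ of $\mathcal F$ and a $(17d\sigma\lambda)$-smooth density $f'$ such that no pair of $\mathcal F_2$ has a detected point and*

$$\mu(\mathcal F,f)\le\tfrac14\,\mu(\mathcal F_1,f)+2\,\mu(\mathcal F_2,f').$$

**Proof.** Put $\delta:=1/(8\lambda\sigma)$. Call a tight pair *close* if one of its detected points has $zy\le2\delta$.

*Close pairs.* For $w\in W$, form $\mathcal F_w$ by keeping the pairs whose set $T$ and marks lie in $w^\perp$, and replacing $N$ by $N\cap w^\perp$. A witness for two retained pairs belongs to one of their sets $T$, and hence to $w^\perp$. So $\mathcal F_w$ is a reduction of $\mathcal F$. Tightness in $\mathcal F_w$ is constant on each line parallel to $w$.

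Suppose a pair is close because of a point detected by $w$. Then its image in $\mathcal F_w$ is tight, and one of

$$\min\{zy\mid y\in N,\ wy>0\},\qquad\min\{zy\mid y\in N,\ wy<0\}$$

lies in $(0,2\delta]$. Along a line $z_0+tw$, each of these minima is either infinite or monotone with slope of absolute value at least one. The condition thus confines $t$ to a set of length at most $4\delta$. By Lemma 2(1), the expected number of close pairs is at most

$$\sum_{w\in W}2\delta\lambda\|w\|_1\,\mu(\mathcal F_w,f)\le\tfrac14\max_{w\in W}\mu(\mathcal F_w,f).$$

Let $\mathcal F_1$ attain the maximum.

*The other tight pairs.* For each block $a$ of $\mathcal C$ reveal

$$\xi_a:=\sum_{j\in a}z_j+\eta_a .$$

Here the $\eta_a$ are independent of each other and of $z$, with density proportional to $\exp(-2d|t|/\delta)$. Since $\mathbb E\|\eta\|_1\le\delta/2$, we have $\|\eta\|_1\le\delta$ with probability at least $1/2$. The conditional density of $z$ given $\xi$ is

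$$f^\xi(z)\ \propto\ f(z)\exp\Big(-\frac{2d}{\delta}\sum_a\Big|\xi_a-\sum_{j\in a}z_j\Big|\Big).$$

It is $(\lambda+2d/\delta)$-smooth, and $\lambda+2d/\delta\le17d\sigma\lambda$.

For $x\in\mathcal C$, let $\xi x$ be the sum of $\xi_a$ over the blocks on which $x$ equals one. Put $F^\xi:=\{x\in\mathcal C\mid\xi x\le\delta\}$. Form $\mathcal F^\xi$ by keeping the pairs that have $T\cap\mathcal C\subseteq F^\xi$ and no detected point in $F^\xi$, and then deleting their detected points from $N$.

A point deleted from one retained pair lies in $\mathcal C\setminus F^\xi$, so it is not in the set $T$ of another. No witness is lost, and $\mathcal F^\xi$ is a reduction of $\mathcal F$.

If $\|\eta\|_1\le\delta$, then $|\xi x-zx|\le\delta$ on $\mathcal C$. In that case every tight pair that is not close is retained and remains tight. As $\eta$ is independent of $z$, the expected number of tight pairs that are not close is at most $2\,\mathbb E_\xi\,\mu(\mathcal F^\xi,f^\xi)$. Choose $\xi$ attaining at least this mean, and set $\mathcal F_2:=\mathcal F^\xi$ and $f':=f^\xi$. ■

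Fix $k\ge1$ and put $d:=2^{k+2}$. A system is *local* if each of its sets $N$ lies in some $d$-cube, which may depend on the pair. For local systems we obtain a bound that does not involve $n$.

**Lemma 4** *If $\mathcal F$ is a local marked $k$-system and $f$ is $\lambda$-smooth, then $\mu(\mathcal F,f)\le2^{O(k^3)}\pi(\lambda)$.*

**Proof.** Fix $n$. For $0\le j\le k$, let $\kappa_j$ be the supremum of $\mu(\mathcal F,f)/\pi(\lambda)$ over all local marked $j$-systems, all $\lambda>0$ and all $\lambda$-smooth $f$. It is finite by Lemma 2(2), because a system has at most $3^{2^n}$ members. A $0$-system has at most one member, so $\kappa_0\le1$.

Let $\mathcal F$ be a local marked $j$-system with $j\ge1$ and $\mu:=\mu(\mathcal F,f)>0$.

*Finding a common cube.* Let $\mu_\tau$ be the probability that the pair $\tau$ is tight. Write $\tau\to\tau'$ if $N_\tau\cap T_{\tau'}\ne\emptyset$. Every two members are related in at least one direction, so

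$$\mu^2\le2\sum_\tau\mu_\tau\Big(\mu_\tau+\sum_{\tau':\,\tau\to\tau'}\mu_{\tau'}\Big).$$

For some $\tau$ the bracket is therefore at least $\mu/2$. Let $\mathcal C$ be a $d$-cube containing $N_\tau$, and let $\mathcal G$ consist of the pairs whose set $T$ meets $\mathcal C$. Then

$$\mu/2\le\pi(\lambda)+\mu(\mathcal G,f). \tag{3}$$

*Removing most of the cube from the sets $N$.* Let $J$ contain one coordinate from each block of $\mathcal C$. Let $W$ consist of the nonzero integer vectors supported on $J$ that have at most $k+3$ nonzero entries, each of absolute value at most $(k+2)!$. Since $|J|\le d$, we have $\sigma=2^{O(k^2)}$.

Fix a pair. Let $U$ be the span of the restrictions to $J$ of its marks and of the points of $T$, so that $\rho:=\dim U\le k+2$. Suppose $y\in N\cap\mathcal C$ and $y|_J\notin U$. A basis of $U$ consisting of binary vectors, together with $y|_J$, forms the rows of a matrix with a nonsingular submatrix of order $\rho+1$. The cofactors of the row of $y$ in this submatrix give a vector of $W$ that detects $y$.

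The space $U$ contains at most $2^\rho\le d$ binary vectors, and a point of $\mathcal C$ is determined by its restriction to $J$. Thus at most $d$ points of $N\cap\mathcal C$ are undetected. Applying Lemma 3 to $\mathcal G$ gives

$$\mu(\mathcal G,f)\le\tfrac14\kappa_j\pi(\lambda)+2\mu(\mathcal G_2,f'), \tag{4}$$

where every pair of $\mathcal G_2$ has $|N\cap\mathcal C|\le d$ and $T\cap\mathcal C\neq\emptyset$.

*Removing the cube from the sets $T$.* Put each point of $\mathcal C$ into a random set $Z$ independently with probability $1/d$. Keep the pairs of $\mathcal G_2$ with $T\cap\mathcal C\subseteq Z$ and $N\cap Z=\emptyset$. Each pair is kept with probability at least $d^{-k}(1-1/d)^d\ge d^{-k}/4$.

Two retained pairs have no witness in $\mathcal C$, since it would lie both inside and outside $Z$. Replacing each $T$ by $T\setminus\mathcal C$ therefore gives a local marked $(j-1)$-system, in which tight pairs remain tight. Averaging over $Z$,

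$$\mu(\mathcal G_2,f')\le4d^k\kappa_{j-1}(17d\sigma)^2\pi(\lambda). \tag{5}$$

Combining (3)–(5) and taking the supremum yields

$$\tfrac12\kappa_j\le1+\tfrac14\kappa_j+8d^k(17d\sigma)^2\kappa_{j-1}.$$

Since $\kappa_j$ is finite, $\kappa_j\le4+2^{O(k^2)}\kappa_{j-1}$. Hence $\kappa_k\le2^{O(k^3)}$. ■

A polynomial factor in $n$ is now paid just once, to make the system local.

**Proposition 2** *If $\mathcal F$ is a marked $k$-system and $f$ is $\lambda$-smooth, then*

$$\mu(\mathcal F,f)\le2^{O(k^3)}\prod_{i=1}^r(n^3\lambda\varepsilon_i).$$

**Proof.** Let $\kappa$ be the supremum of $\mu(\mathcal F,f)/\pi(\lambda)$ over all such $\mathcal F$, $\lambda$ and $f$. It is finite as before. Apply Lemma 3 to the $n$-cube $\{0,1\}^n$, with $W$ the set of differences $e_i-e_j$, $i<j$, of unit vectors. Then $\sigma\le n^2$.

For a given pair, put $i$ and $j$ in the same block when every mark and every point of $T$ has equal entries at $i$ and $j$. There are at most $2^{k+2}$ blocks, and an undetected point is constant on each of them. So $\mathcal F_2$ is local, and Lemma 4 gives

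$$\kappa\le\tfrac14\kappa+2\,(17n^3)^r\,2^{O(k^3)}.\qquad ■$$

We return to the cost vector. Say that $c$ *separates* $(T,N)$ if $T\ne\emptyset$ and $\max_{x\in T}cx<\min_{y\in N}cy$. A separated pair has an *$\varepsilon$-tie* if the two most expensive points of $T$ differ in cost by at most $\varepsilon$.

**Corollary 1** *Under (M), every fixed $k$-system satisfies the following.*

1. *The expected number of separated pairs is at most $2^{O(k^3)}n^5\phi$.*
2. *The expected number of separated pairs with an $\varepsilon$-tie is at most $2^{O(k^3)}n^9\phi^2\varepsilon$.*

**Proof.** Take $\alpha$ uniform on $[-n-1,n+1]$ and independent of $c$. Put $z:=(c,-\alpha)$ and replace each point $x$ by $\hat x:=(x,1)$, so that $z\hat x=cx-\alpha$. Any two distinct points become linearly independent. By Lemma 2(3), the density of $z$ is at most $3$ times a $\lambda$-smooth density, where $\lambda=2(n+1)\phi$.

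Suppose $c$ separates a pair, and let $p$ be the most expensive point of $T$. Mark $\hat p$ and set $\varepsilon_1:=h$. If $h$ is small enough, the pair is tight for all $\alpha\in[cp,cp+h]$, an event of conditional probability $h/(2n+2)$.

Order each set $T$ in advance, and apply Proposition 2 once for each of the $k$ possible positions of $p$. Dividing by $h$ and using Fatou's lemma as $h\downarrow0$, we bound the expectation in part 1 by

$$(2n+2)\cdot3k\cdot2^{O(k^3)}(n+1)^3\lambda .$$

For part 2, also mark the second most expensive point, with $\varepsilon_2:=\varepsilon+h$. This multiplies the bound by at most $k(n+1)^3\lambda\varepsilon$. ■

## 4 Smoothed Analysis of the Value Space and of Algorithm SDAR

We can now answer the question about bundles.

**Theorem 1** *Under (M), for any $X\subseteq\{0,1\}^n$, the expected number of steps of $v(D(\cdot))$ is at most $2^{O(m^3)}n^5\phi$. The same bound holds for the expected size of a smallest complete bundle.*

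**Proof.** If $X(\alpha)\ne\emptyset$, then $c$ separates the pair that Lemma 1 assigns to $X(\alpha)$. Different values of $v(D(\alpha))$ come from different pairs. Corollary 1(1) therefore bounds the number of steps.

The union of the sets $T_{X(\alpha)}$ over the levels $\alpha$ at which a step occurs is a complete bundle. It has at most $m$ points for each step. ■

**Remark 1** *A complete bundle must contain a point of cost $\alpha$ for every level $\alpha$ at which a step occurs. Its least size thus lies between the number of steps and $m$ times that number. Also, Theorem 1 does not use linearity of the constraints: $Ax-b$ may be replaced by any map from $X$ to $\mathbb R^m$.*

For the algorithm we need a gap at the particular level $v(SD)$, which itself depends on $c$.

**Lemma 5** *Assume (M) and $\omega(X)\ge0$. The probability that the dual is not $\varepsilon$-isolated is at most $K\varepsilon$, where $K=2^{O(m^3)}n^9\phi^2$.*

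**Proof.** Almost surely the points of $X$ have distinct costs. Let $x^*$ be the point of cost $v=v(SD)$. Then $\omega(X(v))\ge0>\omega(X(v)\setminus\{x^*\})$.

Suppose the first inequality of (2) fails, and let $(T,N)$ be the pair of $X(v)$. It is separated, and $\omega(T)\ge0$. So $T$ contains $x^*$ and is not contained in $X(v-\varepsilon)\cup\{x^*\}$. The pair therefore has an $\varepsilon$-tie, and Corollary 1(2) bounds the probability of this event.

Suppose the second inequality fails, and now let $(T,N)$ be the pair of $X(v)\setminus\{x^*\}$. By Lemma 1, $x^*$ is the cheapest point of $N$, and $N$ meets $X(v+\varepsilon)\setminus\{x^*\}$. Hence the pair

$$\big(T\cup\{x,y\},\ N\setminus\{x,y\}\big) \tag{6}$$

is separated and has an $\varepsilon$-tie, where $x$ and $y$ are the two cheapest points of $N$.

The pairs (6) need not form a system, so we sample them. Colour the points of $X$ independently and uniformly with $0$, $1$ and $2$. Consider all choices of a pair $(T,N)$ from Lemma 1 and distinct $x,y\in N$. Keep those in which $T$ has colour $0$, $x$ has colour $1$ and $y$ has colour $2$. Each choice is kept with probability at least $3^{-m-2}$.

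Take two retained choices. If their pairs $(T,N)$ differ, the original witness has colour $0$ and is still a witness in (6). If they share $(T,N)$ but have $x\ne x'$, then $x'$ is a witness. Likewise $y'$ is a witness if $y\ne y'$. The retained pairs (6) thus form an $(m+2)$-system. Apply Corollary 1(2) and average over the colourings. ■

**Theorem 2** *Assume (M), let $A$ and $b$ be rational, and let $X$ be one of the sets listed in Section 2. Algorithm SDAR finds $v(SD)$ and an optimal surrogate multiplier exactly, in expected time $2^{O(m^3)}\phi^2\,\mathrm{poly}(L)$. The degree of the polynomial is an absolute constant.*

**Proof.** If $\omega(X)<0$, the minimizer found in Step 0 makes $SR(u)$ infeasible and is optimal. Otherwise correctness follows from Proposition 1.

A round with parameter $R$ takes time $R\cdot\mathrm{poly}(L)$. For $R\ge4$ it is reached only if the dual is not $(4n/R)$-isolated, which by Lemma 5 has probability at most $4nK/R$. Each of the at most $n$ rounds thus contributes at most $K\,\mathrm{poly}(L)$ to the expected time.

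The enumeration in Step 3 takes time $2^n\mathrm{poly}(L)$ and is reached with probability at most $2nK2^{-n}$. ■

## 5 Instances with Many Constraints

The dependence on $m$ cannot be dispensed with. To see this, take positive costs and

$$m=n,\qquad X=\{0,1\}^n,\qquad A=I,\qquad b=e/2. \tag{7}$$

We use the following special case of Lueker's theorem on random subset sums [14, Section 3]. There is a constant $\gamma>0$ such that, for $\ell$ independent uniform numbers on $[1/2,1]$, with probability $1-o(1)$ every point of $[\ell/8,5\ell/8]$ is within $2^{-\gamma\ell}$ of a subset sum.

**Theorem 3** *In (7), let $n=24\ell$ and let the costs be independent and uniform on $[1/2,1]$. With probability $1-o(1)$ as $\ell\to\infty$, the function $v(D(\cdot))$ has $2^{\Omega(m)}$ steps.*

**Proof.** Split the coordinates into $24$ blocks of size $\ell$, and suppose that each block has Lueker's property. Put $C:=ce\ge12\ell$ and $h:=2^{1-\gamma\ell}$. We claim that

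$$\frac{\alpha-h}{C}\le v(D(\alpha))+\frac12\le\frac\alpha C\qquad\text{for all }\alpha\in[C/3,2C/3]. \tag{8}$$

The multiplier $u=c/C$ gives the upper bound.

For the lower bound fix $u\in S^m$ and put $g:=u-c/C$, so that $ge=0$. Choose a block $J$ with $\sum_{j\in J}|g_j|\le\|g\|_1/24$. Sort the coordinates by decreasing $g_j$ and let $P_i$ consist of the first $i$. We write $g(P)$ and $c(P)$ for sums over a set $P$. The sequence $g(P_i)$ is concave, vanishes at $i=0$ and $i=n$, and has maximum $\|g\|_1/2$. Hence

$$g(P_i)\ge\frac{\min\{i,n-i\}}{2n}\,\|g\|_1 .$$

Take the least $i$ with $c(P_i\setminus J)\ge\alpha-\ell/2$. Then $t:=\alpha-c(P_i\setminus J)$ lies in $(\ell/2-1,\ell/2]$. Since costs are at most one,

$$i\ge\alpha-\ell/2\ge3\ell,\qquad n-i\ge C-\alpha-\ell\ge3\ell .$$

Thus $g(P_i)\ge\|g\|_1/16$.

For large $\ell$, some subset of $J$ has cost in $[t-h,t]$. Let $x$ be the incidence vector of its union with $P_i\setminus J$. Then $\alpha-h\le cx\le\alpha$ and $gx\ge\|g\|_1/16-\|g\|_1/24\ge0$. Therefore $ux\ge(\alpha-h)/C$, which proves (8).

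By (8), $v(D(\cdot))$ is not constant on any subinterval of $[C/3,2C/3]$ longer than $h$. It has at least $C/(3h)-1$ steps. ■

Adding variables that are fixed to zero in $X$ extends the example to all $n\ge m$. So no bound polynomial in $n$ and $\phi$ is possible when $m/\log n\to\infty$.

**Remark 2** *The same instance is an obstacle to extending Theorem 2 to polynomial time for all $m$. For any positive costs in (7), $v(SD)$ is the least subset sum that is at least $C/2$. Indeed, $u=c/C$ gives this value, and every surrogate constraint admits one of any two complementary points. Solving the surrogate dual exactly is then the same as finding an optimal two-way partition of the costs. This applies in particular to scaled absolute values of Gaussian numbers, for which partitioning is hard on average under worst-case lattice assumptions [20].*

## 6 Future Work

The correct dependence on $m$ in Theorem 1 lies between $2^{\Omega(m)}$ and $2^{O(m^3)}$, and we have not determined it. We also do not know whether $n^5$ can be lowered to $n^2$ for every fixed $m$, or whether unimodality can be dropped. Finally, Theorem 1 shows that a small complete bundle exists, but it does not bound the number of points generated by the trust region method of [5]. A smoothed analysis of that method remains open.

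## 7 Appendix

**Proof of Lemma 1.** The number $\omega(Y)$ is the value of the matrix game with rows $Ax-b$, $x\in Y$. Among games of a given size, those in which both players have a unique optimal strategy form an open dense set [4]. We may therefore replace the vectors $Ax-b$ by nearby vectors $s_x$ for which every nonempty $Y$ gives such a game. Let $\omega'(Y)$ be its value. As $X$ is finite, we can make the change so small that $\omega'(Y)=\omega'(Y')$ implies $\omega(Y)=\omega(Y')$.

For $Y\ne\emptyset$ let $u_Y$ be the optimal multiplier, and let $T_Y$ be the support of the optimal mixture of rows. This mixture is a vertex solution of

$$\max\Big\{t\ \Big|\ \sum_{x\in Y}\theta_xs_x\ge te,\ \sum_{x\in Y}\theta_x=1,\ \theta\ge0\Big\},$$

so $|T_Y|\le m$. Put $N_Y:=\{y\in X\mid u_Ys_y>\omega'(Y)\}$. To the empty set assign $(\emptyset,X)$.

Part 1 is immediate. For part 2, the saddle point of the game on $Y$ is also a saddle point of the game on $Y'$, and it is the only one. For part 3, suppose that $(T,N)$ and $(T',N')$ have no witness. By part 2, both are then the pair of $T\cup T'$, so they coincide. ■

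**Proof of Lemma 2.** For part 1, the conditional density $g$ satisfies $g(t')\ge g(t)\exp(-\lambda\|w\|_1|t'-t|)$. Integrating over $t'$ gives $1\ge2g(t)/(\lambda\|w\|_1)$.

For part 2, choose $r$ coordinates on which the marks form a nonsingular matrix, and condition on all the others. As in part 1, the conditional density is at most $(\lambda/2)^r$. The determinant is a nonzero integer, so the conditions $|zp_i|\le\varepsilon_i$ define a set of volume at most $\prod_i2\varepsilon_i$.

For part 3, let $g$ be one of the factors and put $\lambda:=2n\phi$. Each set $I_y:=\{t\mid g(t)>y\}$ is an interval. Define

$$\bar g(t):=\int_0^\phi\exp\big(-\lambda\operatorname{dist}(t,I_y)\big)\,dy,$$

where the integrand is zero if $I_y$ is empty. Then $\bar g\ge g$ and $\bar g(t')\le\exp(\lambda|t'-t|)\bar g(t)$. Moreover

$$\int\bar g\le\int_0^\phi\big(|I_y|+2/\lambda\big)\,dy=1+1/n .$$

The product of these $n$ majorants has mass less than $3$, and normalizing it gives the required density. ■
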